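\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\dimH}{\dim_{\mathcal{H}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Determining the Winner in Schmidt Subgames\\ on Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
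Bella\"iche and Rosenzweig proved that, in a complete doubling metric space, Player II wins a subgame of the $(\alpha,\beta)$-Schmidt game if she always has $m$ non-overlapping moves and the target has Hausdorff dimension below $s=\log m/\log(1/\alpha\beta)$. They conjectured that doubling is not needed. We show that this criterion holds in a Banach space, for all parameters, if and only if the space is superreflexive. In every other Banach space, for $\beta<1/m$, it fails with a compact target of dimension zero. The corresponding criterion for targets of zero $s$-dimensional measure characterizes Q-convexity. In a superreflexive space a logarithmic correction of the measure suffices, and no single power of the logarithm serves all renormings of $\ell_2$. Finally, the payoff that can be guaranteed in the non-overlapping dimension game is always bounded by the Hausdorff dimension exactly in P-convex spaces, and equals it for all compact targets exactly in finite-dimensional spaces.
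\end{abstract}

\section{Introduction}

\paragraph{Schmidt games and their subgames.}
Let $X$ be a complete metric space, let $S\subseteq X$, and let $\alpha,\beta\in(0,1)$. In the game of Schmidt (1966, \cite{Schmidt}), Player II selects an initial closed ball, and the players then take turns selecting nested closed balls. Player I multiplies the radius by $\alpha$ and Player II multiplies it by $\beta$. Player I wins if the \emph{outcome}, the point common to all the balls, belongs to $S$. In a \emph{subgame}, every move must be taken from a prescribed non-empty family of admissible balls, which may depend on the history. Games in which the players alternately choose digits of a point are of this kind.

Call a subgame \emph{$m$-branching} if, for some admissible initial ball and from some stage on, Player II has at each of her turns $m$ admissible balls with pairwise disjoint interiors. Throughout, $m\ge2$ and
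$$\lambda:=\alpha\beta,\qquad s:=\frac{\log m}{\log(1/\lambda)}.$$

\paragraph{Does the dimension decide the game?}
Bella\"iche and Rosenzweig (2026, \cite[Theorem 6.10]{BR}) proved that if $X$ is doubling, then Player II wins every $m$-branching subgame with $\dimH(S)<s$. For the unrestricted game they obtained the analogous statement in all complete metric spaces \cite[Theorem 6.7]{BR}, extending Schmidt's theorem for Hilbert spaces. There Player II creates gaps by occasionally playing a concentric ball, a move that a subgame may forbid. They conjectured that the statement for subgames also holds without doubling. Some assumption on $X$ is needed, however.

\begin{example}\label{ex:c0}
Let $X=c_0$ and $\alpha=\beta=\frac12$. For $u\in\{-1,1\}^n$ put $y_u:=\sum_{j\le n}u_je_j$ and
$$B_u:=B\left(4^{-n}y_u,\,4^{-n}\right),\qquad B'_u:=B\left(\tfrac12 4^{-n}y_u,\,\tfrac12 4^{-n}\right).$$
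Start from the unit ball. Player I must answer $B_u$ with $B'_u$, and Player II then appends a sign to $u$. Her two options have disjoint interiors, so $s=\frac12$. Every ball contains the origin, so Player I wins with $S=\{0\}$.
\end{example}

This leads to the question of the present paper: \emph{in which Banach spaces does the dimension of the target decide the game?} The example relies on the flat faces of the unit ball of $c_0$, and one might expect the answer to depend on the particular norm. It depends only on the isomorphism class of the space.

\paragraph{Main result.}
Recall that a Banach space is superreflexive if and only if it has an equivalent uniformly convex norm. We write $\Hm^h$ for the Hausdorff measure with gauge $h$, and $h_{s,D}$ for a gauge equal to $t^s(\log\frac1t)^D$ for small $t>0$.

\begin{theorem}\label{thm:main}
Let $X$ be a Banach space.
\begin{enumerate}
\item If $X$ is superreflexive, there is $D=D(X)\in\N$ such that, for all $\alpha,\beta,m$, Player II wins every $m$-branching subgame whose target satisfies $\Hm^{h_{s,D}}(S)=0$. In particular, she wins whenever $\dimH(S)<s$.
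\item If $X$ is not superreflexive, then for all $\alpha,m$, all $\beta<\frac1m$, and every gauge $h$, there is an $m$-branching subgame all of whose outcomes lie in a compact set $S$ with $\Hm^h(S)=0$. In particular, Player I can win with a target of dimension $0$.
\end{enumerate}
\end{theorem}

No measurability of $S$ is assumed in Item 1. Item 2 shows that the conjecture fails even in some reflexive spaces, and even if the norm is strictly convex. We do not determine the exact threshold in a non-superreflexive space when $\beta\ge\frac1m$.

\paragraph{The critical exponent.}
On the binary tree, the dimension criterion can be refined to a criterion in terms of the critical Hausdorff measure \cite[Corollary 4.3]{BR}. In Banach spaces such a refinement does depend on the norm. It is governed by the Q-convexity of Amir and Franchetti (1984, \cite{AF}); see Definition~\ref{def:convex}.

\begin{theorem}\label{thm:Q}
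Let $X$ be a Banach space.
\begin{enumerate}
\item If $X$ is Q-convex, then for all $\alpha,\beta,m$, Player II wins every $m$-branching subgame with $\Hm^s(S)=0$.
\item If $X$ is not Q-convex, then for all $\alpha,m$ and all $\beta<\frac1m$, there is an $m$-branching subgame all of whose outcomes lie in a compact set $S$ with $\Hm^s(S)=0$.
\end{enumerate}
\end{theorem}

The next theorem shows that the form of the correction in Theorem~\ref{thm:main} cannot be improved. Its proof encodes a simple random walk in the overlaps of the balls.

\begin{theorem}\label{thm:log}
For every $D\in\N$ there is an equivalent norm on $\ell_2$ with the following property. For all $\alpha$ and all $\beta<\frac12$, there is a $2$-branching subgame all of whose outcomes lie in a compact set $S$ with $\Hm^{h_{s,D}}(S)=0$.
\end{theorem}

\paragraph{Hausdorff dimension games.}
The proof for doubling spaces in \cite{BR} passes through a \emph{non-overlapping} version of the dimension game of Das, Fishman, Simmons, and Urba\'nski (2024, \cite{DFSU}). In this game Player 1 repeatedly offers finitely many balls with disjoint interiors, and is paid the exponential growth rate of the number of options. Let $v_\beta(S)$ be the supremum of the payoffs she can guarantee; the rules are given in Section~\ref{sec:dim}. In doubling spaces $v_\beta(S)\le\dimH(S)$, with equality for Borel targets under regularity assumptions on the game \cite[Theorem 7.4 and Corollary 7.8]{BR}. In Banach spaces the inequality is governed by the P-convexity of Kottman (1970, \cite{Kottman}).

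\begin{theorem}\label{thm:P}
Let $X$ be a Banach space and let $\beta\in(0,1)$.
\begin{enumerate}
\item If $X$ is P-convex, then $v_\beta(S)\le\dimH(S)$ for every non-empty $S\subseteq X$.
\item If $X$ is not P-convex, there is a compact set $S$ with $\dimH(S)=0$ and $v_\beta(S)=\infty$.
\item The equality $v_\beta(S)=\dimH(S)$ holds for every non-empty compact set $S$ if and only if $X$ is finite-dimensional.
\end{enumerate}
\end{theorem}

Thus four statements that hold together in finite dimension single out four classes of spaces:
$$\text{finite-dimensional}\ \subsetneq\ \text{P-convex}\ \subsetneq\ \text{Q-convex}\ \subsetneq\ \text{superreflexive}.$$
In particular, the inequality for the dimension game used in \cite{BR} is false in some spaces where the criterion for determining the winner is true.

\paragraph{Earlier work.}
Schmidt's proof in Hilbert space bounds the number of balls of one generation that meet a small set. Fishman (2009, \cite{Fishman}) and Kleinbock and Weiss (2010, \cite{KW}) estimated the dimension of winning sets in spaces carrying suitable measures. The latter also gave a complete metric space of positive dimension containing a countable winning set.

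A strategy of Player I produces a construction of the type studied by Moran (1946, \cite{Moran}). Schief (1996, \cite{Schief}) showed that in complete metric spaces the open set condition does not force the expected dimension, and Example~\ref{ex:c0} is an instance of the same phenomenon. Rajala and Vilppolainen (2011, \cite{RV}) proved that a bound on local overlaps, the finite clustering property, gives positive Hausdorff measure, and derived this property from a ball condition in doubling spaces. In a superreflexive space overlaps can be unbounded, but we show that they grow at most polynomially with the generation. Superreflexivity has several known metric characterizations, beginning with Bourgain (1986, \cite{Bourgain}). We know of no earlier one in terms of Schmidt games or the dimension of Moran constructions.

\paragraph{}
Section~\ref{sec:pre} collects the definitions and reduces the games to trees of balls. Section~\ref{sec:II} contains the results in favor of Player II, and Section~\ref{sec:I} shows that they are tight. Section~\ref{sec:dim} treats the dimension game, except for Item 3 of Theorem~\ref{thm:P}, which is proved in Appendix~\ref{app}.

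\section{Preliminaries}\label{sec:pre}
This section fixes the notation and states the results that we quote.

\subsection{Balls and Hausdorff Measures}
Banach spaces are real and non-zero, balls are closed, and $B_X$ is the unit ball. We have $B(c',r')\subseteq B(c,r)$ if and only if $\|c-c'\|\le r-r'$. Hence between two nested balls one can insert a chain of balls with any prescribed decreasing radii, by interpolating centers and radii linearly. Two balls of radius $r$ have disjoint interiors if and only if their centers are at least $2r$ apart. An \emph{$r$-packing} is a family of balls of radius $r$ with pairwise disjoint interiors. Homotheties always have positive ratio.

A \emph{gauge} is a continuous non-decreasing function $h\colon[0,\infty)\to[0,\infty)$ vanishing only at $0$. Every $\Hm^h$-null set is contained in an $\Hm^h$-null Borel set. We use the \emph{mass distribution principle}: if $\nu$ is an outer measure with $\nu(K)>0$, and $\nu(E)\le Ch(\diam E)$ for all sets $E$ of small diameter, then $\Hm^h(K)>0$.

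\subsection{Three Convexity Conditions}
\begin{definition}[P-, Q- and J-convexity]\label{def:convex}
Let $\theta\in(0,1)$ and $x_1,\dots,x_n\in B_X$. With parameter $\theta$, these vectors form
\begin{itemize}
\item a \emph{P-sequence} if $\|x_i-x_j\|>2\theta$ for all $i\ne j$;
\item a \emph{Q-sequence} if $\dist\left(\conv\{x_i:i<j\},\,x_j\right)>2\theta$ for $2\le j\le n$;
\item a \emph{J-sequence} if $\dist\left(\conv\{x_i:i<j\},\,\conv\{x_i:i\ge j\}\right)>2\theta$ for $2\le j\le n$.
\end{itemize}
The space is \emph{P-convex} (respectively \emph{Q-convex}, \emph{J-convex}) if for some $n$ and $\theta$ there is no sequence of the corresponding kind.
\end{definition}

The last two notions are usually defined by requiring the norms of $\sum_{i<j}x_i-x_j$, or of $\sum_{i<j}x_i-\sum_{i\ge j}x_i$, to be nearly maximal. Norming and separating functionals convert either formulation into the other. P-convexity implies Q-convexity, which implies J-convexity. Finite-dimensional spaces and uniformly convex spaces are P-convex \cite{Kottman}.

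A \emph{$\delta$-tree of depth $d$} is a family $(z_v)$, indexed by the binary words of length at most $d$, with $z_v=\frac12(z_{v0}+z_{v1})$ and $\|z_{v0}-z_{v1}\|\ge\delta$ for $|v|<d$.

\begin{theorem}[James \cite{James64,James72}, Sch\"affer and Sundaresan \cite{SS}, James and Sch\"affer \cite{JS}; see also \cite{Pisier}]\label{thm:James}
The following are equivalent: $X$ is superreflexive; $X$ is J-convex; for every $\delta>0$, the $\delta$-trees in $B_X$ have bounded depth.
\end{theorem}

\begin{example}
Equip $\ell_2$ with $\|x\|:=\max\{\|x\|_2,\sup_{i,j}|x_i-x_j|\}\le\sqrt2\|x\|_2$. The unit vectors $e_i$ are at mutual distance $2$, so this norm is not P-convex. It is Q-convex. Indeed, if $x_1,\dots,x_4$ is a Q-sequence, then the first three vectors are more than $\sqrt2\,\theta$ apart in $\|\cdot\|_2$, so their mean $y$ satisfies $\|y\|_2^2\le1-\frac23\theta^2$. Hence $2\theta<\|x_4-y\|\le1+(2-\frac43\theta^2)^{1/2}$, which is false for $\theta=0.95$.

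Equivalent norms on $\ell_2$ that are not Q-convex are supplied by Theorems~\ref{thm:Q} and~\ref{thm:log}.
\end{example}

\subsection{Schemes}
Write $[m]:=\{1,\dots,m\}$.

\begin{definition}[scheme]
A \emph{scheme of depth $k\le\infty$} in a ball $B$ of radius $\rho$ consists of balls $B_u$ of radius $\rho\lambda^{|u|}$, for finite words $u$ over $[m]$ with $|u|\le k$, and balls $B'_u$ of radius $\alpha\rho\lambda^{|u|}$, for $|u|<k$. We require that $B_\emptyset=B$, that $B_{ui}\subseteq B'_u\subseteq B_u$, and that $B_{u1},\dots,B_{um}$ have pairwise disjoint interiors. If $k<\infty$, the balls $B_w$ with $|w|=k$ are the \emph{last balls}. If $k=\infty$, the \emph{limit set} is the compact set $\bigcap_n\bigcup_{|u|=n}B_u$.
\end{definition}

We \emph{concatenate} two finite schemes by placing a homothetic copy of the second in each last ball of the first. The second part of the following lemma is the principle of \cite[Theorem 4.1]{BR}.

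\begin{lemma}\label{lem:reduction}
Fix $X,\alpha,\beta,m$.
\begin{enumerate}
\item The limit set of an infinite scheme is the set of outcomes of an $m$-branching subgame.
\item If every such limit set has positive $\Hm^h$-measure, then Player II wins every $m$-branching subgame with $\Hm^h(S)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Item 1, start from $B_\emptyset$, admit only $B'_u$ as an answer to $B_u$, and admit $B_{u1},\dots,B_{um}$ as answers to $B'_u$.

For Item 2, we may enlarge $S$ to a null Borel set. Let Player II choose the initial ball from the definition of an $m$-branching subgame. The outcome depends continuously on the play, so the remaining game is determined by Martin's theorem that Borel games on trees are determined \cite{Martin}. Suppose that Player I has a winning strategy. Against it, let Player II play arbitrarily until $m$ non-overlapping options are always available, and from then on range over $m$ such options at each turn. The resulting balls form an infinite scheme whose limit set lies in $S$, a contradiction.
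\end{proof}

\section{Determining the Winner}\label{sec:II}
In this section we prove Item 1 of Theorems~\ref{thm:main} and~\ref{thm:Q}. Both follow from bounds on the number of balls of one generation that can meet a small set.

\subsection{Counting Overlaps}
Fix an infinite scheme and $k\ge1$. Let $r:=\rho\lambda^k$, let $c_w$ be the center of $B_w$, and for $E\subseteq X$ put
$$W(E):=\{w\in[m]^k: B_w\cap E\ne\emptyset\}.$$

\begin{lemma}\label{lem:sep}
Let $i\ne i'$, and let $V,V'\subseteq[m]^k$ be non-empty sets of words extending $ui$ and $ui'$, respectively. Then
$$\dist\left(\conv\{c_w:w\in V\},\ \conv\{c_w:w\in V'\}\right)\ge2r.$$
\end{lemma}
\begin{proof}
The set $\{c:B(c,r)\subseteq B_{ui}\}$ is convex, so it contains the first hull, and likewise for $i'$. Balls of radius $r$ centered at points of the two hulls therefore have disjoint interiors.
\end{proof}

\begin{proposition}\label{prop:J}
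Let $X$ be superreflexive, and let $D$ be the maximal depth of a $1$-tree in $B_X$. If $\diam E\le r$, then $|W(E)|\le(1+(m-1)k)^D$.
\end{proposition}
\begin{proof}
Define the \emph{rank} of a non-empty set $V\subseteq[m]^n$ by recursion on $n$. It is $0$ if $n=0$. Otherwise, let $d$ be the largest rank among the non-empty sets $V_i:=\{w:iw\in V\}$. The rank of $V$ is $d$ if exactly one $V_i$ has rank $d$, and $d+1$ if several do. This is the Horton--Strahler number, and the following count is a standard one (compare \cite{EH}).

If $V$ has rank at most $d$, then $|V|\le(1+(m-1)n)^d$. This is clear if $n=0$ or $d=0$. Otherwise, at most one $V_i$ has rank $d$ and the other non-empty ones have smaller rank. With $a:=1+(m-1)(n-1)$, induction gives
$$|V|\le a^d+(m-1)a^{d-1}\le(a+m-1)^d.$$

Next, if $|u|+n=k$ and $V\subseteq[m]^n$ has rank $d$, then $\conv\{c_{uw}:w\in V\}$ contains a $2r$-tree of depth $d$. We again use induction on $n$, the case $n=0$ being trivial. If some $V_i$ has rank $d$, use its tree. Otherwise two sets $V_i,V_{i'}$ have rank $d-1$. The roots of their trees are at least $2r$ apart by Lemma~\ref{lem:sep}, and we join the trees at the midpoint of these roots.

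Finally, assume $W(E)\ne\emptyset$ and take $p\in E$. The centers $c_w$, $w\in W(E)$, lie in $B(p,2r)$. After rescaling, a $2r$-tree in this ball is a $1$-tree in $B_X$. Hence $W(E)$ has rank at most $D$.
\end{proof}

\begin{proposition}\label{prop:Q}
Suppose that $X$ has no Q-sequence of length $n$ with parameter $\theta$, and let $0<\varepsilon<\frac1\theta-1$. If $\diam E\le\varepsilon r$, then $|W(E)|<m^{n-1}$.
\end{proposition}
\begin{proof}
We claim that every $V\subseteq[m]^k$ with $|V|\ge m^{n-1}$ contains words $w_1,\dots,w_n$ with the following property. For each $j\ge2$ there are $u$ and $i\ne i'$ such that $w_1,\dots,w_{j-1}$ extend $ui$ and $w_j$ extends $ui'$. For $n=1$ there is nothing to prove. For $n\ge2$, split $V$ according to the letter that follows its longest common prefix. Choose $w_1,\dots,w_{n-1}$ inductively in a largest class, and $w_n$ in another class.

If $|W(E)|\ge m^{n-1}$, apply the claim to $W(E)$ and take $p\in E$. The vectors $(c_{w_j}-p)/((1+\varepsilon)r)$ lie in $B_X$. By Lemma~\ref{lem:sep} they form a Q-sequence with parameter $\theta$, a contradiction.
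\end{proof}

\subsection{Proof of Item 1 of Theorems~\ref{thm:main} and~\ref{thm:Q}}
\begin{proof}
Consider an infinite scheme with limit set $K$, and let $\nu$ be the image on $K$ of the uniform measure on $[m]^\N$, viewed as an outer measure. A set meeting $N$ balls of generation $k$ has measure at most $Nm^{-k}=N\lambda^{ks}$.

Suppose that $X$ is superreflexive. If $\rho\lambda^{k+1}<\diam E\le\rho\lambda^k$ with $k$ large, Proposition~\ref{prop:J} gives
$$\nu(E)\le(mk)^D\lambda^{ks}\le C\,h_{s,D}(\diam E),$$
with $C$ independent of $k$ and $E$. Letting $k\to\infty$ in the first inequality shows that points have measure zero. Hence $\Hm^{h_{s,D}}(K)>0$, and Lemma~\ref{lem:reduction} applies. If $\dimH(S)<s$, then $\Hm^{h_{s,D}}(S)=0$, because $h_{s,D}(t)\le t^{s'}$ for any $s'<s$ and all small $t$.

If $X$ is Q-convex, Proposition~\ref{prop:Q} gives in the same way $\nu(E)\le C(\diam E)^s$. Hence $\Hm^s(K)>0$, and Lemma~\ref{lem:reduction} applies again.
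\end{proof}

\section{Tightness of the Criteria}\label{sec:I}
In this section we construct schemes with small limit sets. By Lemma~\ref{lem:reduction}, these prove Item 2 of Theorems~\ref{thm:main} and~\ref{thm:Q}, and Theorem~\ref{thm:log}.

\subsection{Gathering the Balls}
The configuration of Example~\ref{ex:c0} need not exist in a non-superreflexive space. The next lemma recovers it approximately, to any finite depth, while keeping the inclusions and the disjointness exact.

\begin{lemma}\label{lem:gather}
Let $\beta<\frac1m$ and $k\ge1$.
\begin{enumerate}
\item If $X$ is not J-convex, there is a scheme of depth $k$ in $B_X$ all of whose last balls lie in one ball of radius $3\lambda^k$.
\item If $X$ is not Q-convex, there is a scheme of depth $k$ in $B_X$ at least $k$ of whose last balls lie in one ball of radius $3\lambda^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\theta<1$ such that $2\theta-1\ge m\beta$ and $2k(\frac1\theta-1)\le\lambda^k$. In particular $\theta\ge m\beta$. For Item 1 let $W:=[m]^k$. For Item 2 let $W$ be the set of words of length $k$ with at most one letter different from $1$, so that $|W|>k$. Let $(y_w)_{w\in W}$, listed lexicographically, be a J-sequence or a Q-sequence with parameter $\theta$, respectively. Each $y_w$ has norm greater than $2\theta-1$.

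Let $U$ be the tree of prefixes of words in $W$. For $u\in U\setminus W$, define $y_u\in B_X$ recursively as the mean of the vectors attached to the children of $u$ in $U$. There are two kinds of such nodes.
\begin{itemize}
\item[(a)] All $m$ children are in $U$. Then $\|y_{ui}-y_{ui'}\|>2\theta$ for $i<i'$. Indeed, the words below $ui$ precede those below $ui'$, and in Item 2 only one word of $W$ lies below $ui'$.
\item[(b)] Only $u1$ is in $U$. Then a single $w\in W$ lies below $u$, and $y_u=y_{u1}=y_w$ has norm at least $m\beta$.
\end{itemize}

We define points $p_u$ for $u\in U$, starting from $p_\emptyset:=-y_\emptyset$. Writing $r=\lambda^{|u|}$, we set
$$B_u:=B(p_u+ry_u,\,r),\qquad B'_u:=B(p_u+\alpha ry_u,\,\alpha r)\subseteq B_u.$$
Denote the centers of these balls by $c_u$ and $c'_u$. Note that $B_\emptyset=B_X$.

In case (a), put $p_{ui}:=p_u+\lambda r(\frac1\theta-1)(y_{ui}-y_u)$. Then
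$$c_{ui}=p_u+\lambda r\left(y_u+\tfrac1\theta(y_{ui}-y_u)\right),$$
so these $m$ centers are more than $2\lambda r$ apart. Moreover,
$$c'_u-c_{ui}=\alpha r\left(\left(1-\beta+\tfrac\beta\theta\right)y_u-\tfrac\beta\theta\,y_{ui}\right).$$
Expand $y_u$ as the mean of $y_{u1},\dots,y_{um}$. The coefficients inside the outer parentheses sum to $1-\beta$, and each is at least $\frac1m-\frac\beta\theta\ge0$. Therefore $\|c'_u-c_{ui}\|\le\alpha r(1-\beta)$, that is, $B_{ui}\subseteq B'_u$.

In case (b), put $p_{u1}:=p_u$, so that $c_{u1}=c'_u-\alpha r(1-\beta)y_u$. Place $c_{u1},\dots,c_{um}$ at equal spacing on the segment from this point to $c'_u+\alpha r(1-\beta)y_u$. The balls of radius $\lambda r$ around these points lie in $B'_u$. The spacing is at least $2\alpha r(1-\beta)m\beta/(m-1)>2\lambda r$. Below the words outside $U$, complete the scheme in the same way, using a concentric $B'_u$ and any unit vector in place of $y_u$.

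For $w\in W$ we have $\|p_w-p_\emptyset\|\le2k(\frac1\theta-1)\le\lambda^k$ and $p_w\in B_w$. Hence $B_w\subseteq B(p_\emptyset,3\lambda^k)$.
\end{proof}

\begin{remark}
In Lemma~\ref{lem:gather} the closed balls available to Player II are pairwise disjoint. Thus Item 2 of Theorems~\ref{thm:main} and~\ref{thm:Q} does not depend on allowing the balls to touch.
\end{remark}

\subsection{Proof of Item 2 of Theorems~\ref{thm:main} and~\ref{thm:Q}}
\begin{proof}[Proof of Theorem~\ref{thm:main}, Item 2]
By Theorem~\ref{thm:James}, $X$ is not J-convex. Concatenate schemes from Item 1 of Lemma~\ref{lem:gather}, of depths $k_1,k_2,\dots$, and put $N_j:=k_1+\dots+k_j$, with $N_0:=0$. The limit set $S$ is covered by $m^{N_{j-1}}$ balls of radius $3\lambda^{N_j}$. Choosing $k_j$ recursively so that $m^{N_{j-1}}h(6\lambda^{N_j})\le\frac1j$ gives $\Hm^h(S)=0$. If $h(t)=1/\log\frac1t$ for small $t$, then $\dimH(S)=0$.
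\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Q}, Item 2]
For each $k\ge2$, take the scheme from Item 2 of Lemma~\ref{lem:gather}, and \emph{mark} $k$ words whose balls lie in one ball of radius $3\lambda^k$. Choose $R_k$ with $(1-km^{-k})^{R_k}\le\frac1k$. Form an infinite scheme by concatenating $R_2$ copies of the scheme of depth $2$, then $R_3$ copies of the scheme of depth $3$, and so on. Call the $R_k$ blocks of length $k$ \emph{stage $k$}. Let $S$ be the limit set and let $\mathbb P$ be the uniform measure on $[m]^\N$.

Fix $k$, and classify infinite words by their first marked block in stage $k$. Suppose that this block ends at generation $N$, and fix the first $N-k$ letters. The $k$ corresponding cylinders have total measure $km^{-N}$, and their balls lie in a single set $E$ with $(\diam E)^s\le6^sm^{-N}$. All the cylinders arising in this way are disjoint, so these sets contribute at most $6^s/k$ to $\sum(\diam E)^s$.

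The words with no marked block in stage $k$ have measure at most $\frac1k$. We cover their points by their own balls at the end of the stage, which contributes at most $2^s/k$. As $k\to\infty$ the diameters tend to $0$, and so $\Hm^s(S)=0$.
\end{proof}

\subsection{Powers of the Logarithm Are Necessary}
In the preceding proof, large overlaps occur with exponentially small probability. For Theorem~\ref{thm:log} we need polynomially large overlaps to be typical. Throughout this subsection, $m=2$ and $\beta<\frac12$.

Let $\mathbf 1:=(1,1,\dots)$. Let $Y$ be the space of sequences $x=t\mathbf 1+\xi$, where $t\in\R$ and $\xi\in\ell_2$, with the norm
$$\|x\|:=\max\left\{\|x\|_\infty,\ \tfrac14\|\xi\|_2\right\}.$$
Since $|t|\le\|x\|_\infty\le|t|+\|\xi\|_2$, the space $Y$ is isomorphic to $\ell_2$. For $q\in\ell_2$ write $Q(q,r):=B(q+r\mathbf 1,r)$. Then $Q(q',r')\subseteq Q(q,r)$ if and only if
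\begin{equation}\label{eq:incl}
0\le q'_j-q_j\le2(r-r')\ \text{ for all }j,\qquad \|q'-q\|_2\le4(r-r').
\end{equation}

Fix an integer $T\ge1$. Put $\delta:=1/T$, let $L$ be the least integer with $\lambda^{L-1}\le\delta/4$, and put $\tau:=\lambda^L$. For $1\le i\le T+1$ define
$$b_i:=2e_i+\delta\sum_{j=i+1}^{T+1}e_j,\qquad Q_i:=Q(-b_i,1).$$
We have $\|b_i\|_2\le3$, and every $Q_i$ contains $0$.

\begin{lemma}\label{lem:step}
For $1\le n\le T$ there are a homothety $g_n$ of ratio $\tau$, and balls $F'_n\subseteq F_n$ of radii $1/\beta$ and $1/\lambda$, such that:
\begin{enumerate}
\item $g_n(Q_i)\subseteq Q_i$ for $i<n$;
\item $Q_n$ and $Q_{n+1}$ have disjoint interiors and lie in $F'_n$;
\item $g_n(F_n)\subseteq Q_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $a:=b_n+(2-\delta)e_{n+1}=b_{n+1}+2e_n$, and
$$g_n(x):=\tau x-\tfrac\delta2e_n,\qquad F'_n:=Q(-a,1/\beta),\qquad F_n:=Q(-a,1/\lambda).$$
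We check \eqref{eq:incl} in each case. For $F'_n\subseteq F_n$ we have $q'=q$.

In Item 1, $r-r'=1-\tau$ and $q'-q=(1-\tau)b_i-\frac\delta2e_n$. This vector lies coordinatewise between $0$ and $(1-\tau)b_i$, which suffices.

In Item 2, $r-r'=\frac1\beta-1>1$, and $q'-q$ equals $(2-\delta)e_{n+1}$ or $2e_n$. The centers of $Q_n$ and $Q_{n+1}$ differ by $2$ in coordinate $n$, so the interiors are disjoint.

In Item 3, $r-r'\ge1-\frac\delta4\ge\frac34$ and $q'-q=b_n-\tau a-\frac\delta2e_n$. The $n$th coordinate of this vector lies in $[0,2-\frac\delta2]$. Coordinate $n+1$ equals $\delta-2\tau\in[0,\delta]$, and the others equal $0$ or $(1-\tau)\delta$. Its $\ell_2$ norm is at most $\|b_n\|_2\le3$.
\end{proof}

Let $Z:=Y\oplus_\infty\R$. Its balls are the products of a ball in $Y$ and an interval of the same radius.

\begin{proposition}\label{prop:walk}
There is a scheme of depth $k=LT$ in $B_Z$, and a set of at most $2^k/\sqrt T$ points that meets each of its last balls.
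\end{proposition}
\begin{proof}
A \emph{pile of size $n$} is a family of balls $g(Q_i)\times I$, $1\le i\le n$, where $g$ is a homothety of $Y$ and $I$ is an interval whose radius is the ratio of $g$. The members of a pile have a common point. The ball $B_Z$ is a pile of size $1$.

Given a pile of size $n$ with $1\le n\le T$, we build a scheme of depth $L$ in each member. Fix a scheme $(I_v,I'_v)$ of depth $L$ in $I$; one exists because $\beta<\frac12$.

For $i<n$, interpolate from $g(Q_i)$ to $gg_n(Q_i)$ by a chain of balls whose radii shrink alternately by $\alpha$ and $\beta$. Multiply this chain by the scheme in $I$. The last balls are $gg_n(Q_i)\times I_v$, for all $v\in[2]^L$.

For $i=n$, do the same for $L-1$ generations, interpolating from $g(Q_n)$ to $gg_n(F_n)$. This gives the balls $gg_n(F_n)\times I_v$ with $|v|=L-1$. In each of them take $gg_n(F'_n)\times I'_v$ as the intermediate ball, and take as the two children
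$$gg_n(Q_n)\times I_{v1}\qquad\text{and}\qquad gg_n(Q_{n+1})\times I_{v1}.$$
Lemma~\ref{lem:step} shows that these choices are legal.

Now group all the last balls by their interval. Over each $I_{v1}$ they form a pile of size $n+1$, and over each $I_{v2}$ they form a pile of size $n-1$, which is empty if $n=1$. Thus the pile is replaced by $2^{L-1}$ piles of each of these two sizes.

Start from $B_Z$ and apply this operation to all non-empty piles, $T$ times. Before each application all sizes are at most $T$. There are $\binom{T}{\lfloor T/2\rfloor}$ walks with $T$ steps $\pm1$ that start at $1$ and stay positive. The final number of non-empty piles is therefore
$$2^{(L-1)T}\binom{T}{\lfloor T/2\rfloor}\le\frac{2^{LT}}{\sqrt T}.$$
Choose one common point from each pile.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $J:=2D+1$, and let $X$ be the $\ell_\infty$-sum of $J$ copies of $Z$. This space is isomorphic to $\ell_2$ and does not depend on $\alpha$ or $\beta$.

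For given $T$, we build a scheme in $B_X$ from $J$ consecutive blocks of $k=LT$ generations. During block $a$, factor $a$ follows a rescaled copy of the scheme of Proposition~\ref{prop:walk}. Each later factor shrinks about $0$. Each earlier factor shrinks about a point of its ball, taken from the set supplied by the proposition in its own block. The resulting scheme has depth $Jk$, and some set of at most $2^{Jk}T^{-J/2}$ points meets all its last balls.

Concatenate these schemes for $T=T_j:=2^j$, $j\ge1$. Since $L=O(\log T)$, the first $j$ of them have total depth $N_j=O(T_j\log T_j)$. The limit set $S$ is covered by $2^{N_j}T_j^{-J/2}$ balls of radius $2\lambda^{N_j}$. As $\lambda^s=\frac12$,
$$2^{N_j}T_j^{-J/2}\,h_{s,D}\left(4\lambda^{N_j}\right)=O\left(T_j^{-J/2}N_j^D\right)=O\left(T_j^{-1/2}(\log T_j)^D\right)\longrightarrow0.$$
Hence $\Hm^{h_{s,D}}(S)=0$.
\end{proof}

\section{Hausdorff Dimension Games in Banach Spaces}\label{sec:dim}
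In this section we describe the game of \cite[Section 7.2]{BR} associated with the unrestricted $(\beta,\beta)$-Schmidt game, and prove Items 1 and 2 of Theorem~\ref{thm:P}.

\subsection{The Non-Overlapping Dimension Game}
Let $\emptyset\ne S\subseteq X$. The game proceeds as follows.
\begin{itemize}
\item Player 1 chooses a ball $B_{-1}$, of any radius $\rho$, and an integer $k\ge1$. Put $\gamma:=\beta^k$ and $r_n:=\rho\gamma^{n+1}$.
\item At step $n\ge0$, Player 1 offers a finite non-empty $r_n$-packing $A_n$ of balls contained in $B_{n-1}$, and Player 2 picks $B_n\in A_n$.
\end{itemize}
If the outcome is in $S$, Player 1 receives
$$\liminf_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\frac{\log|A_n|}{\log(1/\gamma)}.$$
Otherwise she receives $-1$. Finiteness of $A_n$ is automatic in doubling spaces, and here it is part of the rules. We denote by $v_\beta(S)$ the supremum of the payoffs that Player 1 can guarantee with a pure strategy. Offering single balls around a point of $S$ shows that $v_\beta(S)\ge0$.

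\subsection{The Upper Bound}
\begin{lemma}\label{lem:P}
If $X$ is P-convex, there are $M\in\N$ and $\varepsilon\in(0,1)$ such that a set of diameter at most $\varepsilon r$ meets at most $M$ members of any $r$-packing.
\end{lemma}
\begin{proof}
Suppose that there is no P-sequence of length $M+1$ with parameter $\theta$, and take $\varepsilon\in(0,1)$ with $1+\varepsilon<\frac1\theta$. If the set contains $p$ and meets members with centers $c_0,\dots,c_M$, then the vectors $(c_i-p)/((1+\varepsilon)r)$ form such a sequence.
\end{proof}

The next proposition implies Item 1 of Theorem~\ref{thm:P}. Its proof is the random-play argument of \cite{DFSU,BR}, with Lemma~\ref{lem:P} in place of the doubling property.

\begin{proposition}\label{prop:upper}
Let $X$ be P-convex, and suppose that a strategy of Player 1 guarantees $\delta>0$. Then the set $K\subseteq S$ of outcomes consistent with it satisfies $\dimH(K)\ge\delta$.
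\end{proposition}
\begin{proof}
Let Player 2 choose uniformly at random, and fix $\delta'\in(0,\delta)$. Let $G_N$ be the event that $\prod_{j\le n}|A_j|\ge\gamma^{-(n+1)\delta'}$ for all $n\ge N$. These events exhaust the plays, so some $G_N$ has positive probability. Let $\nu(E)$ be the outer probability that $G_N$ occurs and the outcome lies in $E$.

The balls $B_n$ arising from the different histories form an $r_n$-packing. For $n\ge N$, a history through step $n$ that is compatible with $G_N$ has probability at most $\gamma^{(n+1)\delta'}$. By Lemma~\ref{lem:P}, $\nu(E)\le M\gamma^{(n+1)\delta'}$ whenever $\diam E\le\varepsilon r_n$. Thus $\nu(E)\le C(\diam E)^{\delta'}$ for small sets, and $\dimH(K)\ge\delta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:P}, Item 2]
Player 1 chooses $B_{-1}=B_X$ and $k$ with $\gamma\le\frac13$. She branches only at steps $0=n_1<n_2<\cdots$, offering $M_j$ balls at step $n_j$. Write $q_j:=r_{n_{j+1}-1}$. Recursively, choose first $n_{j+1}$, then $M_j\ge2$, and then $\theta_j\in[\frac12,1)$, so that
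$$M_1\cdots M_{j-1}(6q_j)^{1/j}\le\frac1j,\qquad M_j\ge\gamma^{-jn_{j+1}},\qquad r_{n_j}\left(\frac1{\theta_j}-1\right)\le q_j.$$

At step $n_j$, let $p$ be the center of the current ball and let $r:=r_{n_j}$. Take a P-sequence $x_1,\dots,x_{M_j}$ with parameter $\theta_j$. Player 1 offers the balls $B(p+rx_i/\theta_j,\,r)$. They are disjoint, and they lie in the current ball because $\gamma\le\frac13$. The $i$th ball contains $p_i:=p+r(\frac1{\theta_j}-1)x_i$, and $\|p_i-p\|\le q_j$. If it is chosen, Player 1 offers single balls containing $p_i$ through step $n_{j+1}-1$. The ball at that step lies in $B(p,3q_j)$, whatever $i$ was.

Let $S$ be the compact set of outcomes. It is covered by $M_1\cdots M_{j-1}$ balls of radius $3q_j$, for every $j$, so $\dimH(S)=0$. For $n_j<N\le n_{j+1}$, the $N$th average in the payoff is at least $j$. Hence the payoff is always infinite.
\end{proof}

\appendix
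\section{Proof of Item 3 of Theorem~\ref{thm:P}}\label{app}
By Items 1 and 2, it remains to prove that $v_\beta\ge\dimH$ on compact sets in finite dimension, and that this inequality fails in every infinite-dimensional P-convex space.

\subsection{Finite-Dimensional Spaces}
This direction is essentially contained in \cite[Theorem 29.2]{DFSU}. We include a short proof for the present rules.

\begin{proof}
Let $d:=\dim X$, let $S$ be compact, and let $0<\delta<\dimH(S)$. By Frostman's lemma there is a probability measure $\mu$ supported in $S$ with $\mu(E)\le C(\diam E)^\delta$. Write $\frac12B$ for the ball concentric with $B$ of half the radius. Player 1 chooses $B_{-1}$ with $\mu(\frac12B_{-1})>0$, and $k$ with $\gamma\le\frac12$.

At step $n$, take a maximal $(r_n/2)$-separated subset of $\frac12B_{n-1}$. The balls of radius $r_n$ around its points lie in $B_{n-1}$, and their halves cover $\frac12B_{n-1}$. By comparison of volumes, there are at most $(3/\gamma)^d$ of these balls, and each meets at most $9^d$ of them, itself included. They can therefore be divided into $9^d$ packings. In one packing the halves have total measure at least $9^{-d}\mu(\frac12B_{n-1})$.

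List these measures as $\mu_1\ge\mu_2\ge\cdots$. Bounding the harmonic sum, we find $i$ with
$$i\mu_i\ge\frac{\mu(\frac12B_{n-1})}{\Lambda},\qquad\Lambda:=9^d\left(1+d\log\tfrac3\gamma\right).$$
Player 1 offers the first $i$ balls, so that $\mu(\frac12B_n)\ge\mu(\frac12B_{n-1})/(\Lambda|A_n|)$. The outcome lies in the support of $\mu$, and
$$Cr_{N-1}^\delta\ge\mu\left(\tfrac12B_{-1}\right)\Lambda^{-N}\prod_{n<N}|A_n|^{-1}.$$
Her payoff is thus at least $\delta-\log\Lambda/\log(1/\gamma)$, which tends to $\delta$ as $k\to\infty$.
\end{proof}

\subsection{Infinite-Dimensional P-Convex Spaces}
The obstruction is that a packing can meet only an exponentially small part of a high-dimensional cube, if its radius is a fixed small fraction of the diameter of the cube.

\begin{lemma}\label{lem:cube}
Let $A\subseteq\{0,1\}^n$ have Hamming diameter at most $n/4$, let $0\le t\le n/8$ be an integer, and let $A^+$ be the set of points within Hamming distance $t$ of $A$. Then $|A^+|\ge2^t|A|$.
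\end{lemma}
\begin{proof}
Identify points with subsets of $[n]$. By symmetry, assume $\emptyset\in A$. Count the pairs $a\subseteq b$ with $a\in A$ and $|b\setminus a|=t$. Each $a$ occurs in at least $\binom{\lceil3n/4\rceil}{t}$ pairs, and each $b\in A^+$ in at most $\binom{\lfloor3n/8\rfloor}{t}$. The ratio of these two numbers is at least $2^t$.
\end{proof}

\begin{proposition}
If $X$ is infinite-dimensional and P-convex, then for every $\beta\in(0,1)$ there is a non-empty compact set $S$ with $v_\beta(S)<\dimH(S)$.
\end{proposition}
\begin{proof}
Put $\ell_j:=j!+j$, $n_j:=\ell_{j+1}-\ell_j$, $d_j:=\beta^{\ell_j}$, and $\sigma:=\log2/\log(1/\beta)$. Choose $j_0$ such that $8\sqrt{n_j}\,\beta^{n_j}\le1$ for $j\ge j_0$. By Dvoretzky's theorem \cite{Dvoretzky}, there are linear maps $\varphi_j\colon\R^{n_j}\to X$ with $\|a\|_2\le\sqrt{n_j}\,\|\varphi_j(a)\|\le2\|a\|_2$. Let
$$S:=\Big\{\sum_{j\ge j_0}d_j\varphi_j(a_j)\ :\ a_j\in\{0,1\}^{n_j}\Big\}.$$
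A \emph{$j$-cell} is the part of $S$ obtained by fixing $a_{j_0},\dots,a_j$. There are $2^{\ell_{j+1}-\ell_{j_0}}$ such cells. Each contains the corresponding partial sum and has diameter at most $4d_{j+1}$. Looking at the first index where they differ, we see that distinct $j$-cells are at least $\eta_j:=d_j/(2\sqrt{n_j})$ apart.

Give $S$ the uniform measure. A set with diameter in $[\eta_{j+1},\eta_j)$ meets at most one $j$-cell, so its measure is $O(d_{j+1}^\sigma)=\eta_{j+1}^{\sigma-o(1)}$. Here we used $\log n_{j+1}=o(\ell_{j+1})$. Hence $\dimH(S)\ge\sigma$.

Let $M,\varepsilon$ be as in Lemma~\ref{lem:P}, and put $\kappa:=(\varepsilon\beta/64)^2$. Suppose that a strategy of Player 1 guarantees $\delta>0$, and let $K\subseteq S$ be its set of outcomes. Since $\ell_j\equiv j\pmod k$ for $j\ge k$, there are infinitely many $j$ for which one of the radii $r$ used in the game satisfies
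$$\beta d_j/8<r\le d_j/8.$$
Take such a $j$, so large that $4d_{j+1}\le\varepsilon r/4$. The balls of radius $r$ that are consistent with the strategy form a packing $\mathcal P$ covering $K$. Write $n:=n_j$ and $t:=\lfloor\kappa n\rfloor$.

Fix $a_{j_0},\dots,a_{j-1}$. For $a\in\{0,1\}^n$, let $z(a)$ be the partial sum with $a_j=a$. For $B\in\mathcal P$, let $A_B$ be the set of $a$ whose $j$-cell meets $B$. If $a,a'\in A_B$, then $\|z(a)-z(a')\|\le2r+8d_{j+1}\le d_j/2$. Thus $A_B$ has Hamming diameter at most $n/4$. If $b\in A_B^+$, then $B$ contains a point whose distance from $z(b)$ is at most
$$2\sqrt\kappa\,d_j+4d_{j+1}\le\varepsilon r/2.$$
By Lemma~\ref{lem:P}, each $b$ belongs to at most $M$ of the sets $A_B^+$. Lemma~\ref{lem:cube} now gives
$$\sum_{B\in\mathcal P}|A_B|\le2^{-t}\sum_{B\in\mathcal P}|A_B^+|\le M2^{n-t}.$$

Summing over the prefixes, we cover $K$ by at most $M2^{\ell_{j+1}-t}$ cells of diameter at most $4\beta^{\ell_{j+1}}$. Since $t/\ell_{j+1}\to\kappa$, it follows that $\dimH(K)\le(1-\kappa)\sigma$. By Proposition~\ref{prop:upper}, $\delta\le(1-\kappa)\sigma$. Therefore $v_\beta(S)\le(1-\kappa)\sigma<\dimH(S)$.
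\end{proof}

\begin{thebibliography}{99}
\bibitem{AF} D. Amir and C. Franchetti, The radius ratio and convexity properties in normed linear spaces, \emph{Trans. Amer. Math. Soc.} 282 (1984), 275--291.
\bibitem{BR} I. Bella\"iche and A. Rosenzweig, Determining the winner in alternating-move games, arXiv preprint, 2026.
\bibitem{Bourgain} J. Bourgain, The metrical interpretation of superreflexivity in Banach spaces, \emph{Israel J. Math.} 56 (1986), 222--230.
\bibitem{DFSU} T. Das, L. Fishman, D. Simmons, and M. Urba\'nski, A variational principle in the parametric geometry of numbers, \emph{Adv. Math.} 437 (2024), 109435.
\bibitem{Dvoretzky} A. Dvoretzky, Some results on convex bodies and Banach spaces, \emph{Proc. Internat. Sympos. Linear Spaces}, Jerusalem, 1961, 123--160.
\bibitem{EH} A. Ehrenfeucht and D. Haussler, Learning decision trees from random examples, \emph{Inform. and Comput.} 82 (1989), 231--246.
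\bibitem{Fishman} L. Fishman, Schmidt's game on fractals, \emph{Israel J. Math.} 171 (2009), 77--92.
\bibitem{James64} R. C. James, Uniformly non-square Banach spaces, \emph{Ann. of Math.} 80 (1964), 542--550.
\bibitem{James72} R. C. James, Some self-dual properties of normed linear spaces, \emph{Ann. of Math. Studies} 69 (1972), 159--175.
\bibitem{JS} R. C. James and J. J. Sch\"affer, Super-reflexivity and the girth of spheres, \emph{Israel J. Math.} 11 (1972), 398--404.
\bibitem{KW} D. Kleinbock and B. Weiss, Modified Schmidt games and Diophantine approximation with weights, \emph{Adv. Math.} 223 (2010), 1276--1298.
\bibitem{Kottman} C. A. Kottman, Packing and reflexivity in Banach spaces, \emph{Trans. Amer. Math. Soc.} 150 (1970), 565--576.
\bibitem{Martin} D. A. Martin, Borel determinacy, \emph{Ann. of Math.} 102 (1975), 363--371.
\bibitem{Moran} P. A. P. Moran, Additive functions of intervals and Hausdorff measure, \emph{Proc. Cambridge Philos. Soc.} 42 (1946), 15--23.
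\bibitem{Pisier} G. Pisier, \emph{Martingales in Banach Spaces}, Cambridge University Press, 2016.
\bibitem{RV} T. Rajala and M. Vilppolainen, Weakly controlled Moran constructions and iterated functions systems in metric spaces, \emph{Illinois J. Math.} 55 (2011); arXiv:1003.0349.
\bibitem{SS} J. J. Sch\"affer and K. Sundaresan, Reflexivity and the girth of spheres, \emph{Math. Ann.} 184 (1970), 163--168.
\bibitem{Schief} A. Schief, Self-similar sets in complete metric spaces, \emph{Proc. Amer. Math. Soc.} 124 (1996), 481--490.
\bibitem{Schmidt} W. M. Schmidt, On badly approximable numbers and certain games, \emph{Trans. Amer. Math. Soc.} 123 (1966), 178--199.
\end{thebibliography}

\end{document}
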